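\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb,amsfonts}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\def\nat{\mathbb{N}}
\def\rls{\mathbb{R}}
\def\exrls{(-\infty,\infty]}
\def\eps{\varepsilon}
\def\co{\operatorname{co}}
\def\clco{\operatorname{\overline{co}}}
\def\argmin{\operatornamewithlimits{\arg\min}}
\def\cldom{\operatorname{\overline{dom}}}
\def\supp{\operatorname{supp}}
\def\tr{\operatorname{tr}}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}
\title[The proximal point algorithm after a change of metric]{The proximal point algorithm converges strongly after a small change of metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In an infinite-dimensional Hilbert space, the proximal point algorithm, the gradient flow of a convex function, and alternating projections may converge only weakly. We construct an explicit negatively curved Riemannian metric on Hilbert space, arbitrarily close to the flat one, in which all three converge strongly whenever a solution exists. No further assumption on the convex functions or sets is needed. We also show that negative curvature alone does not have this effect.
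\end{abstract}

\maketitle

\section{Introduction}

The proximal point algorithm (PPA) approaches a minimizer of a convex lower semicontinuous (lsc) function on a Hilbert space in the weak topology \cite{brezis,rocka}. G\"uler \cite{guler} showed that it need not converge in norm. His argument rests on Baillon's counterexample for the gradient flow \cite{baillon}, and Hundal \cite{hundal} later found a counterexample for alternating projections. For further examples see \cite{bbdhv,bmr,bt1,bt2}.

Ba\v{c}\'ak \cite{ppa} proved weak convergence of the PPA and of the gradient flow in every complete CAT(0) space, and drew the conclusion that both belong to metric rather than linear geometry. He also noted that the convergence is strong if the space is locally compact. Once the algorithm depends on nothing but a metric, the metric can be varied, and one may ask what the counterexamples are really caused by. Is it the infinite dimension, or is it something special about the flat metric? Does every infinite-dimensional Hadamard manifold carry a counterexample?

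\emph{We show that an arbitrarily small change of the metric turns Hilbert space into a complete CAT(0) space in which the PPA converges strongly for every convex lsc function that has a minimizer.}

One might expect the opposite. At small scales a Riemannian manifold looks like its tangent space, and the Hilbert space counterexamples fit into any ball. However, convex hulls are very sensitive to curvature, as Lytchak and Petrunin \cite{lp} showed in finite dimensions. We choose the curvature so that the convex hulls of certain right triangles, however small, protrude behind the right angle. This turns out to be enough.

\subsection{Proximal point algorithm and gradient flow}
Let $(X,d)$ be a complete CAT(0) space and let $f:X\to\exrls$ be convex, lsc, and not identically $\infty.$ Convexity always refers to the geodesics of $d.$ The resolvent of $f$ is
$$J_\lambda(x)=\argmin_{y\in X}\left[f(y)+\frac1{2\lambda}d(x,y)^2\right],\qquad\lambda>0.$$
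Given $x_0\in X$ and step sizes $\lambda_n>0,$ the PPA is the iteration
\begin{equation}\label{eq:ppa}
x_n=J_{\lambda_n}(x_{n-1}),\qquad n\in\nat.
\end{equation}
The gradient flow \cite{mayer} is the semigroup
\begin{equation}\label{eq:flow}
T_\lambda x=\lim_{n\to\infty}\left(J_{\lambda/n}\right)^n(x),\qquad x\in\cldom f.
\end{equation}
If $f$ has a minimizer and $\sum\lambda_n=\infty,$ both converge weakly to a minimizer \cite[Theorems 1.4 and 1.5]{ppa}.

\subsection{Earlier results on strong convergence}
One way to obtain strong convergence is to restrict the data. In Hilbert space, Bruck \cite{bruck} proved it for the gradient flow of an even function, and Sakai \cite{sakai}, extending theorems of von Neumann and Halperin, for quasi-periodic products of projections onto subspaces. In CAT(0) spaces it is known under compactness, uniform convexity, or regularity assumptions; see \cite[Remark 1.7]{ppa} and \cite{bss,mayer}. Another way is to modify the algorithm, as in \cite{kk}. We know of no earlier example of an infinite-dimensional Hadamard manifold on which the unmodified algorithm converges strongly for all data.

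\subsection{The metric}
Let $H$ be an infinite-dimensional real Hilbert space. We may write $H=\mathcal H\times\mathcal H,$ where $\mathcal H$ is a complex Hilbert space and the inner product $\la\cdot,\cdot\ra$ of $H$ is the real part of the Hermitian one. Complex $2\times2$ matrices act on $H$ by combining the two components of a vector. With the Pauli matrices
$$\sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
\sigma_2=\begin{pmatrix}0&-i\\i&0\end{pmatrix},\qquad
\sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix},$$
and parameters $\delta\in(0,1)$ and $\eps\geq0,$ put
$$A(\rho)=I+\eps\left(e^{-3\rho}\sigma_1+e^{-4\rho}\sigma_2+e^{-5\rho}\sigma_3\right)$$
and
\begin{equation}\label{eq:g}
g_x(v,v)=\left\la A(|x|^2)v,v\right\ra-\delta^2\frac{\la x,v\ra^2}{1+|x|^2},\qquad x,v\in H.
\end{equation}
If $3\eps<1-\delta^2,$ this is a real analytic Riemannian metric on $H,$ and its length metric $d$ satisfies
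\begin{equation}\label{eq:bilip}
\left(1-\delta^2-3\eps\right)|x-y|^2\leq d(x,y)^2\leq(1+3\eps)|x-y|^2.
\end{equation}
We write $X_{\delta,\eps}=(H,d).$ As $\delta,\eps\to0,$ the bi-Lipschitz constants in \eqref{eq:bilip} tend to $1,$ and $g$ tends to the flat metric uniformly on $H,$ together with each of its derivatives.

\begin{prop}\label{prop:cat}
For every $\delta\in(0,1)$ there is $\eps_0(\delta)>0$ such that, for $0\leq\eps\leq\eps_0(\delta),$ the metric $g$ has negative sectional curvature and $X_{\delta,\eps}$ is a complete CAT(0) space.
\end{prop}

\subsection{Main results}
In the next three theorems, $X=X_{\delta,\eps}$ with $0<\delta<1$ and $0<\eps\leq\eps_0(\delta).$ By \eqref{eq:bilip}, strong convergence in $X$ is convergence in the norm of $H.$

\begin{thm}\label{thm:ppa}
Let $f:X\to\exrls$ be a convex lsc function which attains a finite minimum.
\begin{enumerate}
\item For every $x_0\in X$ and all $\lambda_n>0$ with $\sum\lambda_n=\infty,$ the sequence \eqref{eq:ppa} converges strongly to a minimizer of $f.$
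\item For every $x\in\cldom f,$ the gradient flow $T_\lambda x$ converges strongly to a minimizer of $f,$ as $\lambda\to\infty.$
\end{enumerate}
\end{thm}

In the same space, Sakai's theorem on subspaces holds for all closed convex sets. This covers alternating and cyclic projections.

\begin{thm}\label{thm:proj}
Let $C_1,\dots,C_N\subset X$ be closed convex sets with a common point, and let $L\in\nat.$ Let $(i_n)$ be a sequence in $\{1,\dots,N\}$ in which every index occurs among any $L$ consecutive terms. Then, for every $x_0\in X,$ the sequence of metric projections $x_n=P_{C_{i_n}}(x_{n-1})$ converges strongly to a point of $C_1\cap\dots\cap C_N.$
\end{thm}

Both theorems come from one statement about sequences. We call $(x_n)$ \emph{tail Fej\'er} if there are nonnegative numbers $e_m\to0$ such that
\begin{equation}\label{eq:tail}
d(x_n,z)^2\leq d(x_m,z)^2+e_m\quad\text{whenever } m\leq n \text{ and } z\in\clco\{x_k:k\geq n\}.
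\end{equation}
Here $\clco$ denotes the closed convex hull.

\begin{thm}\label{thm:tail}
Every bounded tail Fej\'er sequence in $X$ converges strongly.
\end{thm}

The term containing $\delta$ in \eqref{eq:g} serves only to keep the curvature negative. Strong convergence is due to the Pauli matrices, as the last theorem shows.

\begin{thm}\label{thm:zero}
Let $0<\delta<1,$ and let $\lambda_n>0$ with $\sum\lambda_n=\infty.$ There are a Lipschitz convex function on $X_{\delta,0}$ which attains its minimum, and a starting point, for which neither the PPA with step sizes $\lambda_n$ nor the gradient flow converges strongly.
\end{thm}

All proofs are in Section~\ref{sec:proof}. We add two remarks on the role of compactness.

\begin{rem}[Minimizing sequences]
Theorem~\ref{thm:ppa} is not a consequence of some compactness of minimizing sequences in $X.$ Suppose $\mathcal H$ has a countable orthonormal basis $(b_j).$ The set $C_j=b_j^\perp\times b_j^\perp$ is the fixed point set of an isometry of $X,$ and hence it is closed and convex. The convex function $f=\sum2^{-j}d_{C_j},$ where $d_{C_j}$ is the distance to $C_j,$ has the unique minimizer $0.$ The points $(b_j,0)$ form a bounded minimizing sequence with no convergent subsequence.
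\end{rem}

\begin{rem}[Uniformity]\label{rem:unif}
The orbits themselves are totally bounded in a uniform way. For all $R,\alpha>0$ there is $N=N(R,\alpha,\delta,\eps)$ such that no PPA sequence or gradient curve in $X$ has more than $N$ points of norm at most $R$ at mutual distances at least $\alpha.$ The bound does not depend on the function or on the step sizes. Our proof gives no explicit value of $N.$
\end{rem}

\section{Preliminaries}

We refer to \cite{book,bh} for background. In Sections~\ref{subsec:proj} and~\ref{subsec:weak}, $X$ is any complete CAT(0) space.

\subsection{Resolvents and metric projections}\label{subsec:proj}
The resolvents of a convex lsc function $f$ are nonexpansive \cite[Lemma 1.12]{mayer}. Moreover, $y=J_\lambda(x)$ satisfies
\begin{equation}\label{eq:res}
d(y,z)^2+d(x,y)^2\leq d(x,z)^2+2\lambda\left[f(z)-f(y)\right],\qquad z\in X,
\end{equation}
see \cite[(13)]{survey}. The metric projection $P_C$ onto a nonempty closed convex set $C$ is the resolvent of the indicator function of $C,$ so that
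\begin{equation}\label{eq:pyth}
d(P_Cx,z)^2+d(x,P_Cx)^2\leq d(x,z)^2,\qquad z\in C.
\end{equation}
The distance function $d_C$ is convex and $1$-Lipschitz. We also use Reshetnyak's quadruple inequality \cite[Chapter 1]{book}: for all $x,y,z,z'\in X,$
\begin{equation}\label{eq:quad}
d(y,z)^2+d(x,z')^2\leq d(x,z)^2+d(y,z')^2+2d(x,y)\,d(z,z').
\end{equation}

\subsection{Weak convergence and convex hulls}\label{subsec:weak}
A bounded sequence $(x_n)$ \emph{converges weakly} to $o$ if $o$ minimizes $z\mapsto\limsup_k d(x_{n_k},z)$ for every subsequence $(x_{n_k}).$ Every bounded sequence has a weakly convergent subsequence \cite[Theorem 2.1]{jost}, and a closed convex set contains the weak limits of its sequences \cite[Lemma 3.1]{bss}.

Every point of the convex hull $\co B$ is obtained from finitely many points of $B$ by passing, finitely many times, from two points to a point of the segment between them. Since geodesics depend continuously on their endpoints, we have the following.

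\begin{lem}\label{lem:hull}
If $y_i^k\to y_i$ as $k\to\infty,$ for $i=1,\dots,N,$ then every point of $\co\{y_1,\dots,y_N\}$ is a limit of points $z_k\in\co\{y_1^k,\dots,y_N^k\}.$
\end{lem}

\subsection{Symmetries and geodesics}\label{subsec:sym}
For a closed complex subspace $U\subset\mathcal H$ put $H_U=U\times U.$ The \emph{support} $\supp x$ of $x\in H$ is the complex span of the two components of $x.$ A unitary operator of $\mathcal H,$ applied to both components, commutes with $2\times2$ matrices and therefore preserves $g.$ We call these maps \emph{symmetries.} Any $k$ vectors of $H$ can be moved by a symmetry into a prescribed $H_U$ with $\dim U=2k.$ This lets us do all the Riemannian geometry in finite dimensions. Note also that
\begin{equation}\label{eq:orth}
g_x(v,w)=0\qquad\text{if } x,v\in H_U \text{ and } w\in H_{U^\perp}.
\end{equation}

For a curve $\gamma$ we write $\rho=|\gamma|^2$ and abbreviate $A(\rho(t))$ to $A.$ A dot denotes the derivative in $t,$ and $A'$ the derivative of $A$ in $\rho.$ With $\varphi(x)=\delta\sqrt{1+|x|^2},$ we have $g(\dot\gamma,\dot\gamma)=\la A\dot\gamma,\dot\gamma\ra-\la\nabla\varphi,\dot\gamma\ra^2.$ The Euler--Lagrange equation for geodesics in $H_U$ is therefore
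$$\frac{d}{dt}(A\dot\gamma)=\la A'\dot\gamma,\dot\gamma\ra\gamma+\frac{d^2\varphi(\gamma)}{dt^2}\,\nabla\varphi(\gamma),$$
that is,
\begin{equation}\label{eq:geo}
\frac{d}{dt}(A\dot\gamma)=q\gamma,\qquad
q=\la A'\dot\gamma,\dot\gamma\ra+\frac{\delta^2}{1+\rho}\left(\frac{\ddot\rho}2-\frac{\dot\rho^2}{4(1+\rho)}\right).
\end{equation}
It will matter that $q$ is a real scalar.

\section{Proofs of the theorems}\label{sec:proof}

\begin{proof}[Proof of Proposition~\ref{prop:cat}]
Let $\eps\leq(1-\delta^2)/6.$ If $U\subset U'$ are finite-dimensional, then $H_U$ is totally geodesic in $H_{U'},$ because it is the fixed point set of the reflection in $U.$ A point and two tangent vectors can be moved into a fixed $H_U$ with $\dim U=6,$ so it is enough to estimate the curvature of this one manifold. Let $x\in H_U,$ let $\rho=|x|^2,$ and let $v,w\in H_U$ be orthonormal for $\la\cdot,\cdot\ra.$

For $\eps=0,$ the metric $g$ is that of the spacelike graph of $\varphi$ in the Minkowski space $H_U\times\rls.$ Since $\nabla^2\varphi\geq\delta(1+\rho)^{-3/2}I,$ the Gauss equation gives
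$$\mathrm{Rm}(v,w,w,v)=-\frac{\nabla^2\varphi(v,v)\nabla^2\varphi(w,w)-\nabla^2\varphi(v,w)^2}{1-|\nabla\varphi|^2}\leq-\frac{\delta^2}{(1+\rho)^3}.$$
The curvature tensor is a smooth function of the $2$-jet of the metric. As $x$ and $\eps$ vary, the $2$-jets of $g$ stay in a compact set of jets of positive definite metrics, and their derivative in $\eps$ is $O\left((1+\rho)e^{-3\rho}\right).$ Hence, with a constant $M$ depending only on $\delta,$
$$\mathrm{Rm}(v,w,w,v)\leq-\delta^2(1+\rho)^{-3}+M\eps(1+\rho)e^{-3\rho}.$$
For small $\eps$ this is negative for all $\rho\geq0.$

Thus every finite-dimensional $(H_U,g)$ is a Hadamard manifold. Its geodesics are minimizing, so the inclusions $H_U\subset H_{U'}$ preserve Riemannian distances. The length of a piecewise $C^1$ curve in $H$ is a limit of lengths of inscribed polygons, and each polygon lies in some finite-dimensional $H_{U'}.$ Therefore $d$ restricts to the Riemannian distance on $H_U.$ Any three points lie in such an $H_U,$ so $(H,d)$ is CAT(0). It is complete by \eqref{eq:bilip}.
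\end{proof}

By this proof, $\exp_o$ and its inverse $\log_o$ can be computed in any finite-dimensional $H_U$ containing the data. They commute with the symmetries. Until the proof of Theorem~\ref{thm:zero} we assume $0<\eps\leq\eps_0(\delta).$

The first lemma says that the curvature seen from any geodesic segment involves all three Pauli matrices. We check this at infinity, where the three terms of $A$ decay at different rates, and return to the segment by analyticity.

\begin{lem}\label{lem:twist}
Let $\gamma:\rls\to H_U$ be a nonconstant geodesic, where $\dim U<\infty,$ and let $A$ and $q$ be as in \eqref{eq:geo}. There are real analytic $2\times2$ matrix functions $F$ and
$$S=s_0I+s_1\sigma_1+s_2\sigma_2+s_3\sigma_3,\qquad s_k:\rls\to\rls,$$
with the following properties.
\begin{enumerate}
\item We have $F^*AF=I,$ and the substitution $Y=Fv$ turns the equation $\frac{d}{dt}(A\dot Y)=qY$ into $\ddot v=Sv.$
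\item The vectors $s(t)=(s_1(t),s_2(t),s_3(t)),$ $0<t<1,$ span $\rls^3.$
\end{enumerate}
\end{lem}

\begin{proof}
All asymptotics are for $t\to\infty.$ The speed $|\dot\gamma|$ is bounded, so $\dot\rho^2=O(\rho).$ Since $\gamma$ is minimizing, \eqref{eq:bilip} gives $\rho\to\infty.$ By \eqref{eq:geo}, $\ddot\gamma=A^{-1}(q\gamma-\dot A\dot\gamma).$ As $A-I$ and $A'$ are $O(e^{-3\rho}),$ we get
$$\frac{\ddot\rho}2=|\dot\gamma|^2+\la\gamma,\ddot\gamma\ra
=|\dot\gamma|^2+\left(\delta^2+o(1)\right)\left(\frac{\ddot\rho}2-\frac{\dot\rho^2}{4(1+\rho)}\right)+o(1).$$
Since $\dot\rho=2\la\gamma,\dot\gamma\ra,$ this says
$$\left(1-\delta^2+o(1)\right)\frac{\ddot\rho}2=g(\dot\gamma,\dot\gamma)+o(1).$$
Hence $\ddot\rho$ has a finite positive limit. It follows that $\dot\rho\to\infty$ and $q\to0.$

Put $W=\frac12A^{-1}\dot A.$ Then $W=O(\dot\rho e^{-3\rho}),$ and $\int_t^\infty\|W\|=O(e^{-3\rho(t)}).$ The equation $\dot F=-WF$ therefore has an invertible solution on $\rls$ with $F=I+O(e^{-3\rho}).$ It is analytic because $\gamma$ is. From $AW=W^*A=\frac12\dot A$ we see that $F^*AF$ is constant, hence equal to $I.$ For $Y=Fv$ we have
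$$A^{-1}\frac{d}{dt}(A\dot Y)=\ddot Y+2W\dot Y=F\ddot v-(\dot W+W^2)Fv.$$
This proves (1), with the Hermitian matrix
$$S=F^{-1}\left(qA^{-1}+\dot W+W^2\right)F=F^*\left(qI+\tfrac12\ddot A-\tfrac14\dot AA^{-1}\dot A\right)F.$$

Now $F^*F=F^{-1}A^{-1}F=I-(A-I)+O(e^{-6\rho})$ and $\ddot A=O(\dot\rho^2e^{-3\rho}),$ so
$$S=qI-q(A-I)+\tfrac12\ddot A+O\left(\dot\rho^2e^{-6\rho}\right).$$
The second derivative of $e^{-m\rho}$ is $(m^2\dot\rho^2-m\ddot\rho)e^{-m\rho}.$ Consequently,
$$s_k=\left(\frac{\eps(k+2)^2}2+o(1)\right)\dot\rho^2e^{-(k+2)\rho},\qquad k=1,2,3.$$
So $s_1,s_2,s_3$ are linearly independent functions on $\rls.$ Being analytic, they are linearly independent on $(0,1),$ which is (2).
\end{proof}

The next lemma is the heart of the matter. The triangle with vertices $o,$ $y,$ $\exp_o\zeta$ has a right angle at $o,$ and yet its convex hull contains a point whose direction from $o$ makes an obtuse angle with $\zeta.$

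Steps 1 and 2 of the proof reproduce, in the form we need, the Key Lemma of Lytchak and Petrunin \cite[2.1]{lp} on the tangent cones of a convex set along a geodesic. Step 3 uses the fact that a closed chain of projections onto complex lines can change the phase of a vector, which goes back to Pancharatnam \cite{panch} and Bargmann \cite{barg}.

\begin{lem}\label{lem:key}
Let $\dim U<\infty,$ let $o,y\in H_U$ be distinct, and let $0\neq\zeta\in H_{U^\perp}.$ Then the set $C=\co\{o,y,\exp_o\zeta\}$ contains a point $z$ with $g_o(\zeta,\log_oz)<0.$
\end{lem}

\begin{proof}
Put $E=H_{\supp\zeta}.$ We work in the Hadamard manifold $H_U\oplus E,$ which contains $C,$ and write $w^E$ for the $E$-component of a vector $w.$ Let $\gamma:\rls\to H_U$ be the geodesic with $\gamma(0)=o$ and $\gamma(1)=y,$ and take $F$ and $S$ from Lemma~\ref{lem:twist}.

Let $\gamma_\eta$ be a smooth family of geodesics with $\gamma_0=\gamma,$ and put $Y=\partial_\eta\gamma_\eta^E|_{\eta=0}.$ Take the $E$-component of \eqref{eq:geo} and differentiate in $\eta.$ Since $\gamma^E=0,$ the result is $\frac{d}{dt}(A\dot Y)=qY.$ Hence $v=F^{-1}Y$ satisfies $\ddot v=Sv.$ If $\gamma_\eta(b)=\gamma(b)$ for all $\eta,$ then $v(b)=0$ and
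\begin{equation}\label{eq:jacobi}
v(t)=Z_b(t)\dot v(b),
\end{equation}
where $Z_b$ is the matrix solution of $\ddot Z=SZ$ with $Z_b(b)=0$ and $\dot Z_b(b)=I.$ Uniformly in $b\in[0,1],$
\begin{equation}\label{eq:Z}
Z_b(b+\tau)=\tau\left(I+\frac{\tau^2}6S(b)+O(|\tau|^3)\right),\qquad\tau\to0.
\end{equation}

For $t\in[0,1]$ let $K_t\subset E$ be the set of all vectors $F(t)^{-1}c'(0)^E,$ where $c:[0,\eta_0)\to C$ is a smooth curve with $c(0)=\gamma(t).$ This set is invariant under multiplication by positive numbers. The curve $c(\eta)=\exp_o(\eta\zeta)$ shows that
$$v_0=F(0)^{-1}\zeta\in K_0.$$

\emph{Step 1: the closure $K$ of $K_t$ is the same for all $t\in(0,1),$ and $v_0\in K.$}
Let $a,a+2\tau\in[0,1],$ with $\tau\neq0$ small. If $c$ is a smooth curve in $C$ starting at $\gamma(a),$ then the midpoints between $c(\eta)$ and $\gamma(a+2\tau)$ form a smooth curve in $C$ starting at $\gamma(a+\tau).$ By \eqref{eq:jacobi} and \eqref{eq:Z}, the matrix
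\begin{equation}\label{eq:move}
G(a,\tau)=2Z_{a+2\tau}(a+\tau)Z_{a+2\tau}(a)^{-1}=I-\frac{\tau^2}2S(a)+O(|\tau|^3)
\end{equation}
therefore maps $K_a$ into $K_{a+\tau}.$ Given $a\in[0,1]$ and $t\in(0,1)$ with $t\neq a,$ apply this $n$ times in succession, with $\tau=(t-a)/n$ and $n$ large. We obtain a matrix $I+O(1/n)$ which maps $K_a$ into $K_t.$ Hence $K_a\subset\overline{K_t},$ and both claims follow.

\emph{Step 2: for $a\in(0,1),$ the projection onto the lowest eigenspace of $S(a)$ maps $K$ into itself.}
By \eqref{eq:move}, the set $K$ is mapped into itself by
$$G(a+\tau,-\tau)G(a,\tau)=I-\tau^2S(a)+O(|\tau|^3).$$
Fix $\theta>0,$ put $\tau=\sqrt{\theta/n},$ take the $n$-th power, and let $n\to\infty.$ We get $e^{-\theta S(a)}K\subset K.$ If $\mu$ is the least eigenvalue of $S(a),$ then $e^{\theta\mu}e^{-\theta S(a)}$ converges to the projection in question as $\theta\to\infty.$

\emph{Step 3: there is $w\in K$ with $\la v_0,w\ra<0.$}
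By Lemma~\ref{lem:twist}, choose $t_1,t_2,t_3\in(0,1)$ such that the vectors $s(t_j)$ are linearly independent, and put $n_j=s(t_j)/|s(t_j)|.$ The corresponding projections from Step 2 are the rank one matrices
$$\Pi_j=\tfrac12(I-n_j\cdot\sigma),\qquad\text{where }\sigma=(\sigma_1,\sigma_2,\sigma_3).$$
As $|n_1+n_2|<2,$ the matrix $\Pi_1+\Pi_2$ is invertible. After relabeling we may thus assume $\Pi_1v_0\neq0.$ Since $\Pi_1$ has rank one,
$$\Pi_1\Pi_2\Pi_3\Pi_1=\beta\,\Pi_1,\qquad\beta=\tr(\Pi_1\Pi_2\Pi_3).$$
Products of at most two Pauli matrices have real trace, whereas the trace of $(n_1\cdot\sigma)(n_2\cdot\sigma)(n_3\cdot\sigma)$ is $2i\det(n_1,n_2,n_3).$ Therefore
$$\operatorname{Im}\beta=-\tfrac14\det(n_1,n_2,n_3)\neq0.$$
As $\beta$ is not real, $\operatorname{Re}\beta^k<0$ for some $k\in\nat.$ The vector
$$w=(\Pi_1\Pi_2\Pi_3\Pi_1)^kv_0=\beta^k\Pi_1v_0$$
lies in $K,$ and $\la v_0,w\ra=\operatorname{Re}(\beta^k)\,|\Pi_1v_0|^2<0.$

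\emph{Step 4: back to the vertex $o.$}
By \eqref{eq:Z}, $aZ_0(a)^{-1}\to I$ as $a\to0.$ Fix $a\in(0,1)$ so small that $\la v_0,aZ_0(a)^{-1}w\ra<0.$ Since $w\in\overline{K_a},$ the same inequality holds for some $w'\in K_a.$ Let $c$ be a curve in $C$ which represents $w',$ and let $\gamma_\eta$ be the geodesic with $\gamma_\eta(0)=o$ and $\gamma_\eta(a)=c(\eta).$ Then $\log_oc(\eta)=a\dot\gamma_\eta(0),$ and \eqref{eq:jacobi} with $b=0$ gives
$$\frac{d}{d\eta}\Big|_{\eta=0}\left(\log_oc(\eta)\right)^E=aF(0)Z_0(a)^{-1}w'.$$
Because $\la o,\zeta\ra=0,$ we have
$$h(\eta):=g_o\left(\zeta,\log_oc(\eta)\right)=\left\la A(|o|^2)F(0)v_0,\left(\log_oc(\eta)\right)^E\right\ra.$$
Thus $h(0)=0,$ and $F^*AF=I$ yields $h'(0)=\la v_0,aZ_0(a)^{-1}w'\ra<0.$ Take $z=c(\eta)$ with a small $\eta>0.$
\end{proof}

In the next proof the point supplied by Lemma~\ref{lem:key} plays the part which the reflected point $-x$ plays in Bruck's argument for even functions \cite{bruck}.

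\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Let $(x_n)$ be bounded and tail Fej\'er, and let $o$ be the weak limit of a subsequence. Then
\begin{equation}\label{eq:o}
o\in\clco\{x_k:k\geq n\}\qquad\text{for every }n.
\end{equation}
By \eqref{eq:tail} with $z=o,$ the limit $r=\lim d(x_n,o)$ exists. Suppose $r>0.$ Subsequences of tail Fej\'er sequences are tail Fej\'er, so we may assume that the whole sequence converges weakly to $o$ in $X,$ and \eqref{eq:o} still holds. We may also assume that the bounded sequence $\xi_n=\log_ox_n$ converges to some $\xi$ in the weak topology of the Hilbert space $H.$

We claim that $\xi=0.$ The first variation formula gives
$$d\left(x_n,\exp_o(\tau\xi)\right)^2=d(x_n,o)^2-2\tau g_o(\xi_n,\xi)+O(\tau^2).$$
The remainder is uniform in $n,$ since symmetries move $o,\xi_n,\xi$ into a fixed bounded subset of a fixed finite-dimensional $H_U,$ on which $\exp$ and $d^2$ are smooth. By the definition of weak convergence in $X,$ the upper limit of the left hand side is at least $r^2.$ Hence $2\tau g_o(\xi,\xi)\leq O(\tau^2)$ for small $\tau>0,$ and $\xi=0.$

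We can therefore choose indices $k<m_k<n_k$ such that the Hermitian products between components of any two different members of the quadruple $o,\xi_k,\xi_{m_k},\xi_{n_k}$ tend to $0$ as $k\to\infty.$ Let $\Psi_k$ be a symmetry which moves this quadruple into a fixed $H_V$ with $\dim V=8.$ Along a subsequence, the images converge to a quadruple $p,\zeta_1,\zeta_2,\zeta_3.$ These four vectors have pairwise orthogonal supports, and $g_p(\zeta_i,\zeta_i)=r^2.$ The points $y_i=\exp_p\zeta_i$ are the limits of $\Psi_kx_k,$ $\Psi_kx_{m_k},$ and $\Psi_kx_{n_k},$ respectively.

By \eqref{eq:tail} and \eqref{eq:o}, we have $d(x_{m_k},z)^2\leq d(x_k,z)^2+e_k$ for all $z\in\co\{o,x_{m_k},x_{n_k}\}.$ Lemma~\ref{lem:hull} now gives
$$d(y_2,z)^2\leq d(y_1,z)^2\qquad\text{for all }z\in\co\{p,y_2,y_3\}.$$
At $z=p$ both sides equal $r^2.$ Differentiating at $p$ along the segment $[p,z],$ we obtain
$$g_p(\zeta_2,\log_pz)\geq g_p(\zeta_1,\log_pz)\qquad\text{for all }z\in\co\{p,y_2,y_3\}.$$
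The support of $\log_pz$ lies in $\supp p+\supp\zeta_2+\supp\zeta_3,$ so the right hand side vanishes by \eqref{eq:orth}. This contradicts Lemma~\ref{lem:key}, applied to the points $p,y_3,$ the vector $\zeta_2,$ and $U=\supp p+\supp\zeta_3.$ Hence $r=0.$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ppa}]
(1) By \eqref{eq:res}, the values $f(x_k)$ are nonincreasing, and
$$d(x_k,z)\leq d(x_{k-1},z)\qquad\text{whenever }f(z)\leq f(x_k).$$
Taking a minimizer for $z,$ we see that $(x_n)$ is bounded. If $z\in\clco\{x_j:j\geq n\},$ then $f(z)\leq f(x_n)\leq f(x_k)$ for all $k\leq n,$ because the sublevel sets of $f$ are closed and convex. So \eqref{eq:tail} holds with $e_m=0,$ and $(x_n)$ converges strongly by Theorem~\ref{thm:tail}. The limit is a minimizer by \cite[Theorem 1.4]{ppa}.

(2) Sum \eqref{eq:res} over $n$ steps of size $\lambda/n,$ use the monotonicity of the values, and let $n\to\infty.$ By \eqref{eq:flow} and lower semicontinuity,
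$$d(T_\lambda x,z)^2+2\lambda f(T_\lambda x)\leq d(x,z)^2+2\lambda f(z).$$
With the semigroup property, this shows that $f(T_\lambda x)$ is nonincreasing in $\lambda,$ and that $d(T_\lambda x,z)\leq d(T_\mu x,z)$ whenever $\mu\leq\lambda$ and $f(z)\leq f(T_\lambda x).$ As in (1), the sequence $(T_{t_n}x)$ is bounded and satisfies \eqref{eq:tail} with $e_m=0,$ for every increasing sequence $t_n\to\infty.$ All these sequences converge by Theorem~\ref{thm:tail}, and hence $T_\lambda x$ converges as $\lambda\to\infty.$ The limit is a minimizer by \cite[Theorem 1.5]{ppa}.
\end{proof}

For projections we pass to the indices at which the residual is smaller than ever before. A similar selection is used by Sakai \cite{sakai}.

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
Put $C=\bigcap C_i,$ $\ell_n=d(x_{n-1},x_n),$ and $f=\max_id_{C_i}.$ By \eqref{eq:pyth}, the distance from $x_n$ to each point of $C$ is nonincreasing, and $\sum\ell_n^2<\infty.$ Each $C_i$ contains one of the points $x_{n+1},\dots,x_{n+L},$ so $f(x_n)\leq\ell_{n+1}+\dots+\ell_{n+L}.$ Hence $f(x_n)\to0$ and $\sum\ell_nf(x_n)<\infty.$

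Let $z\in X$ and $z'=P_{C_{i_k}}z.$ Then $d(x_k,z')\leq d(x_{k-1},z')$ by \eqref{eq:pyth}, and \eqref{eq:quad} gives
\begin{equation}\label{eq:step}
d(x_k,z)^2\leq d(x_{k-1},z)^2+2\ell_kf(z).
\end{equation}
If $f(x_n)=0$ for some $n,$ the sequence is constant from then on. Otherwise there are infinitely many indices $n_1<n_2<\cdots$ such that $f(x_{n_j})\leq f(x_k)$ for all $k\leq n_j.$ Every $z\in\clco\{x_{n_l}:l\geq j\}$ satisfies $f(z)\leq f(x_{n_j}).$ Summing \eqref{eq:step}, we get for such $z$ and $m\leq j$ that
$$d(x_{n_j},z)^2\leq d(x_{n_m},z)^2+2\sum_{k>n_m}\ell_kf(x_k).$$
So $(x_{n_j})$ is tail Fej\'er. By Theorem~\ref{thm:tail} it converges to a point $x,$ and $f(x)=0,$ that is, $x\in C.$ Since $d(x_n,x)$ is nonincreasing, the whole sequence converges to $x.$
\end{proof}

The counterexample for $\eps=0$ uses a curve with Gaussian inner products. Such curves were used for counterexamples in Hilbert space by Bauschke and Tung \cite{bt1,bt2}.

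\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Every real orthogonal map of $H$ is an isometry of $X_{\delta,0}.$ Reflections show that closed real linear subspaces are convex, and all real planes through $0$ are isometric Hadamard surfaces. A half-space $\{x:\la\nu,x\ra\leq0\}$ is also convex, since a geodesic which left it and returned would have a subarc joining two points of the convex boundary.

Choose unit vectors $u(t)\in H$ with $\la u(t),u(t')\ra=e^{-(t-t')^2},$ for instance those with coordinates $e^{-t^2}(\sqrt2\,t)^k/\sqrt{k!},$ $k\geq0,$ in an orthonormal sequence. For a small $\kappa>0$ put $t_j=\kappa\sum_{i=1}^j1/i$ and $u_j=u(t_j),$ $j\geq0.$ For $j\geq1$ put
$$\nu_j=u_{j-1}-\la u_{j-1},u_j\ra u_j,\qquad D_j=\{x:\la\nu_j,x\ra\leq0\}.$$
If $k\geq j,$ then
$$\la\nu_j,u_k\ra=e^{-(t_k-t_{j-1})^2}-e^{-(t_j-t_{j-1})^2-(t_k-t_j)^2}\leq0,$$
so $u_k\in D_j.$ Let $p_0$ be the positive multiple of $u_0$ with $d(0,p_0)=1,$ and put $p_j=P_{D_j}(p_{j-1}).$ By \eqref{eq:pyth}, $d(0,p_j)\leq1.$

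We show by induction that $p_j=r_ju_j$ with $r_j\geq\frac12,$ provided $\kappa$ is small. The constants $M_1,M_2$ below depend only on $\delta.$ The point $p_{j-1}$ is outside $D_j,$ so $p_j$ lies on the boundary of $D_j.$ The reflection in the plane spanned by $u_{j-1}$ and $u_j$ fixes $p_{j-1}$ and preserves $D_j,$ so it fixes $p_j.$ Hence $p_j=r_ju_j$ with $r_j\in\rls.$ Further,
$$d(p_{j-1},p_j)\leq r_{j-1}|u_{j-1}-u_j|\leq M_1\kappa/j,$$
which forces $r_j>0$ for small $\kappa.$ The segment $[p_j,p_{j-1}]$ is perpendicular to the geodesic line $\rls u_j\subset D_j.$ Taylor's formula for $d(0,\cdot)^2$ along this segment gives
$$d(0,p_{j-1})^2\leq d(0,p_j)^2+M_2\kappa^2/j^2.$$
Summing, $r_j^2\geq d(0,p_j)^2\geq1-2M_2\kappa^2\geq\frac14.$ This completes the induction. Since $\la u_j,u_k\ra\to0$ as $k\to\infty,$ by \eqref{eq:bilip} there is $\alpha>0$ such that
\begin{equation}\label{eq:apart}
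\liminf_{k\to\infty}d(p_j,p_k)\geq3\alpha\qquad\text{for all }j.
\end{equation}

Put $n_0=0$ and $a_1=1.$ Given $n_{j-1}$ and $a_j,$ choose first $n_j>n_{j-1}$ and then $a_{j+1}\in(0,a_j/2]$ so that $\Lambda_j=\sum_{n_{j-1}<n\leq n_j}\lambda_n$ satisfies
$$a_j\Lambda_j\geq d(p_{j-1},p_j),\qquad 2a_{j+1}\Lambda_j\leq2^{-j}\alpha.$$
Let $f=\sum_ia_id_{D_i}$ and $f_j=\sum_{i\leq j}a_id_{D_i}.$ The function $f$ is convex and Lipschitz, and attains its minimum at $0.$

The resolvent of $a_jd_{D_j}$ with step size $\lambda$ moves a point of $[p_{j-1},p_j]$ towards $p_j$ by the distance $\lambda a_j,$ or to $p_j$ if that is closer. This segment lies in $D_i$ for all $i<j,$ so $f_j\geq a_jd_{D_j}$ with equality on the segment, and the resolvent of $f_j$ acts on it in the same way. Thus any proximal steps for $f_j$ of total size $\Lambda_j$ take $p_{j-1}$ to $p_j.$

Let $y$ and $y'$ be the images of one point under the resolvents of $f$ and $f_j$ with step size $\lambda.$ Adding the two instances of \eqref{eq:res}, we get
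$$d(y,y')^2\leq\lambda\left[(f-f_j)(y')-(f-f_j)(y)\right]\leq2a_{j+1}\lambda\,d(y,y').$$
Since resolvents are nonexpansive, proximal steps for $f$ of total size $\Lambda_j$ take any point $x$ to within $d(x,p_{j-1})+2^{-j}\alpha$ of $p_j.$ By \eqref{eq:flow}, so does $T_{\Lambda_j}.$ Starting at $x_0=p_0,$ we conclude that $x_{n_j}$ and $T_{\Lambda_1+\dots+\Lambda_j}p_0$ lie within $\alpha$ of $p_j$ for every $j.$ By \eqref{eq:apart}, neither sequence is Cauchy.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:unif}]
Here $\eps>0$ again. Suppose that for every $N$ some orbit has $N$ points $y_1^N,\dots,y_N^N$ of norm at most $R$ at mutual distances at least $\alpha,$ listed in the order in which they are visited. By the proof of Theorem~\ref{thm:ppa},
$$d(y_n^N,z)\leq d(y_m^N,z)\qquad\text{for }m\leq n\text{ and }z\in\co\{y_n^N,\dots,y_N^N\}.$$
Fix subspaces $U_1\subset U_2\subset\cdots$ of $\mathcal H$ with $\dim U_k=2k.$ After applying a symmetry for each $N,$ we may assume that $y_k^N\in H_{U_k}$ for all $k\leq N.$ Along a diagonal subsequence, $y_k^N\to y_k$ for every $k.$ By Lemma~\ref{lem:hull}, the bounded sequence $(y_k)$ is tail Fej\'er. Its terms are at mutual distances at least $\alpha,$ contrary to Theorem~\ref{thm:tail}.
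\end{proof}

\end{document}
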